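# Hidden zeros of damped Newton methods in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Newton's method, started from points chosen in advance, can find all the regular zeros of a polynomial map $g:\mathbb C^n\to\mathbb C^n$ whose components have a common degree $d$ and which has no zeros at infinity. For normalized polynomials in one variable a finite universal set of starting points is known to exist. We prove that there is no such set if $n\ge2$ and $d\ge4$ is even. This holds even if the leading part of $g$ is fixed, the coefficients are bounded, and the iteration may switch freely between finitely many step lengths in $(0,1]$. For these $n$ and $d$, a collection of constant step lengths admits a universal set exactly when its infimum is zero. We also determine how well a zero can be hidden. Let $K$ bound the coefficients, the condition of the leading part and the condition of the zero. For all $n$, all $d\ge2$ and every fixed step length in $(0,1]$, the basin fills at least a fraction $K^{-C}$ of every large ball about the origin. For $n\ge2$ and even $d\ge4$ this fraction can be as small as $K^{-c}$.

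*Keywords:* Newton's method, step size control, basins of attraction, universal starting sets

## 1. Introduction

The simplest strategy for computing all the zeros of a nonlinear system is to run a damped Newton method from many starting points. Dellnitz *et al.* (2002) argued that this strategy is unreliable when the zeros form clusters, because the basins of attraction then differ greatly in size. In their experiments a local solver with random starting points found the outer zeros of a cluster and missed most of the inner ones. They proposed a subdivision method which combines finitely many step lengths. Their discussion raises two questions. How small can the basin of a zero be? Can a choice between several step lengths make every zero visible?

For one complex variable the answers are known. The immediate basin of each zero of a polynomial is unbounded (Przytycki, 1989). Hubbard *et al.* (2001) constructed a *universal set* of $O(d\log^2d)$ points from which the classical Newton method finds every zero of every polynomial of degree $d$ with zeros in the unit disc, however these zeros cluster. Random starting sets and iteration counts are studied in Bollobás *et al.* (2013) and Schleicher (2023), and random step lengths in Sumi (2021). This theory depends on one-dimensional complex analysis. In several variables the closest work is that of Hubbard & Papadopol (2008) and Roeder (2007) on two quadratic equations. Invariant lines and the repelling behaviour at infinity, both of which we use, already play a role there.

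In this paper we answer both questions, in the form described below, for complex polynomial systems of common degree $d$ without zeros at infinity. Section 2 describes the iteration far from the zeros. In Section 3 we construct, for $n\ge2$ and even $d\ge4$, explicit systems whose regular zeros can be reached only from a very small set, whichever way one switches between finitely many step lengths (Theorem 3.5). These systems also have multiple zeros. For the classical Newton method we give a second family in which all the zeros are regular (Proposition 3.6).

In Section 4 we prove an estimate in the opposite direction, for all $n$, all $d\ge2$ and a fixed step length. The share of a basin in a large ball is bounded below by a negative power of the condition number, uniformly in the system and in the radius (Theorem 4.5). The proof rests on the trace of holomorphic forms under the inverse of the Newton map.

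In Section 5 we draw the conclusions for $n\ge2$ and even $d\ge4$. The theorem of Hubbard *et al.* has no analogue for these systems, and constant step lengths restore it only if they can be taken arbitrarily small (Theorem 5.1). Moreover, the power law of Section 4 is optimal up to the value of the exponent (Corollary 5.2).

## 2. Basins of attraction far from the zeros

### 2.1 *Normalized systems*

Fix $n\ge1$ and $d\ge2$, and put $\kappa=d^n$. We write $B(\theta,r)$ for an open Euclidean ball in $\mathbb C^n$, $B_R=B(0,R)$, and
$$\operatorname{sh}_R(A)=\operatorname{vol}(A\cap B_R)/\operatorname{vol}(B_R)$$
for the *share* of a set $A$. The damped Newton map with step length $h\in(0,1]$ is
$$N_h(z)=z-hDg(z)^{-1}g(z).$$
It is defined where $Dg(z)$ is invertible. The *basin* of a zero consists of the points whose iterates are all defined and converge to that zero.

DEFINITION 2.1 For $K\ge2$ let $\mathcal P(K)$ be the set of polynomial maps $g:\mathbb C^n\to\mathbb C^n$ of degree $d$ whose coefficients have modulus at most $K$ and whose homogeneous part $p$ of degree $d$ satisfies $|p(z)|\ge|z|^d/K$. A zero $a$ is *regular* if $Dg(a)$ is invertible, and *$K$-regular* if $\|Dg(a)^{-1}\|\le K$.

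In Sections 2 and 4 we fix $h$ and $g\in\mathcal P(K)$, and we use the following convention. The notation $u\lesssim v$ means $u\le K^Cv$, and '$w$ is small' means $0<w\le K^{-C}$. Here $C$ depends only on $n,d,h$ and on previously chosen exponents. In particular, $u\lesssim w^\beta$ implies $u\le w^{\beta'}$ for fixed $\beta'<\beta$ and small $w$.

Every zero satisfies $|a|\lesssim1$. Near a $K$-regular zero Taylor's formula gives $|N_1(z)-a|\lesssim|z-a|^2$. Since $N_h=(1-h)\,\mathrm{id}+hN_1$, we obtain
$$|N_h(z)-a|\le(1-h/2)|z-a|\qquad\text{for }|z-a|\le K^{-C},\tag{2.1}$$
with $C$ independent of $h$. This local estimate says nothing useful about $\operatorname{sh}_R$ as $R\to\infty$. That limit is the one relevant to clusters: replacing $g(z)$ by $g(z/\varepsilon)$ shrinks the zero set by the factor $\varepsilon$, and the share of a basin in $B_1$ becomes its former share in $B_{1/\varepsilon}$.

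EXAMPLE 2.2 The following simplifies Example (a) in Section 6 of Dellnitz *et al.* (2002). Let $P$ have degree $d\ge3$ and $d$ simple zeros in $[-1,1]$, and consider $(P(x/\varepsilon),P(y/\varepsilon))$ on $\mathbb R^2$. A coordinate starting outside $[-\varepsilon,\varepsilon]$ converges monotonically to an extreme zero. Hence the real basins of the $(d-2)^2$ inner zeros lie in $[-\varepsilon,\varepsilon]^2$. Theorem 4.5 will show that the shares of their complex basins stay bounded away from zero as $\varepsilon\to0$.

The polynomial $J_0=\det Dp$ is homogeneous of degree $n(d-1)$. The map $p$ is onto and $p^{-1}(B_{1/K})\subset B_1$, so $\int_{B_1}|J_0|^2\ge\operatorname{vol}(B_{1/K})$. Thus there is a unit vector $v$ with
$$|J_0(v)|\ge K^{-n}.\tag{2.2}$$
Factorizing $J_0$ on the complex lines parallel to $v$ gives
$$\operatorname{vol}\{y\in B_{\kappa+3}:|J_0(y)|\le\tau\}\lesssim\tau^{2/(n(d-1))}.\tag{2.3}$$

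### 2.2 *The rescaled iteration*

Put $\mu=1-h/d$ and $\lambda=1/\mu\le2$. Let $G(z,t)=t^dg(z/t)$ and $J=\det D_zG$. Where $J(\lambda\xi,t)\ne0$ define
$$f_t(\xi)=\lambda\xi-h\,(D_zG^{-1}G)(\lambda\xi,t).$$
For $t\neq0$ we have $f_t(\xi)=tN_h(\xi/(\mu t))$. So if $A$ is a basin and $f_t(\xi)$ is defined, then
$$f_t(\xi)\in tA\iff\xi\in\mu tA.\tag{2.4}$$
Euler's identity for $G$ yields
$$f_t(\xi)=\xi-\frac{ht}{d}\,(D_zG^{-1}\partial_tG)(\lambda\xi,t).\tag{2.5}$$
In particular, $f_0$ is the identity outside the cone $\{J_0=0\}$. Away from this cone the share of a basin hardly changes from one scale to the next.

LEMMA 2.3 Let $A$ be the basin of a regular zero. For small $w$ and all $k\ge0$,
$$\operatorname{vol}(\mu^kwA\cap B_{\kappa+3})\ge\tfrac12\operatorname{vol}\{y\in wA\cap B_{\kappa+2}:|J_0(y)|\ge w^{1/4}\},\tag{2.6}$$
$$\operatorname{vol}(\mu^kwA\cap B_{\kappa+3})\le2\operatorname{vol}(wA\cap B_{\kappa+4})+w^{1/(2nd)}.\tag{2.7}$$

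*Proof.* Let $W=\{\xi\in B_{\kappa+3}:|J_0(\xi)|>w^{1/4}/2\}$. On the $2w^{1/2}$-neighbourhood of $W$ we have $|J(\lambda\xi,t)|\ge w^{1/4}/4$ for $|t|\le w$. Hence $|f_t-\mathrm{id}|\lesssim|t|w^{-1/4}$ there, by (2.5). Summing a geometric series shows that
$$\Phi=f_w\circ f_{\mu w}\circ\dots\circ f_{\mu^{k-1}w}$$
is defined on the $w^{1/2}$-neighbourhood of $W$ and satisfies $|\Phi-\mathrm{id}|\le w^{2/3}$. Cauchy's estimate gives $\|D\Phi-I\|\le2w^{1/6}$ on the neighbourhood of half that size.

It follows that $\Phi$ is injective on $W$, with real Jacobian between $1/2$ and $2$. By the contraction principle, $\Phi(W)$ contains every $y\in B_{\kappa+2}$ with $|J_0(y)|\ge w^{1/4}$. Also $\Phi(W)\subset B_{\kappa+4}$. Both estimates now follow from (2.4) and (2.3). □

## 3. Hidden zeros

In this section $n\ge2$ and $d=2m\ge4$. We fix $h_0\in(0,1]$ and a finite set $H\subset[h_0,1]$. A sequence of step lengths is called *admissible* if it takes its values in $H$, or if it is constant with a value in $[h_0,1]$. Constants depend only on $n,d,h_0$ and $|H|$.

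### 3.1 *A family of systems*

We write $z=(x,y,z_3,\dots,z_n)$ with scalars $x,y$, and abbreviate
$$X=x^2,\qquad Y=y^2-1,\qquad V=X+Y,\qquad q=Y/X.$$
For small $\varepsilon>0$ let
$$g_\varepsilon(z)=\bigl(X^m+\varepsilon Y,\ \ V^m+2^m\varepsilon Y,\ \ z_3^d-1,\dots,z_n^d-1\bigr).\tag{3.1}$$
The leading part $(x^d,(x^2+y^2)^m,z_3^d,\dots,z_n^d)$ is independent of $\varepsilon$ and vanishes only at the origin. The iteration for $(x,y)$ does not involve the other variables, so we usually omit them.

Put $W=2^mX^{m-1}-V^{m-1}$. The Jacobian of the first two equations with respect to $(X,Y)$ has determinant $m(mX^{m-1}V^{m-1}+\varepsilon W)$. By Cramer's rule a Newton step is $x'=x-hs_1/(2x)$, $y'=y-hs_2/(2y)$, where
$$\begin{pmatrix}s_1\\ s_2\end{pmatrix}=\frac1m\begin{pmatrix}X\\ Y\end{pmatrix}+\frac{m-1}{m}\,\frac{\varepsilon Y}{mX^{m-1}V^{m-1}+\varepsilon W}\begin{pmatrix}V^{m-1}\\ W\end{pmatrix}.\tag{3.2}$$

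LEMMA 3.1 For small $\varepsilon$ the system $g_\varepsilon$ has exactly $d^n-2d^{n-1}$ regular zeros. They satisfy $x\ne0$ and $\|Dg_\varepsilon^{-1}\|\le\varepsilon^{-3}$.

*Proof.* A zero with $Y=0$ has $x=0$ and is singular. At any other zero $X\ne0$ and $V^m=2^mX^m$. Thus $q=2\omega-1$ with $\omega^m=1$, and $X^{m-1}=-\varepsilon q$. There are $m$ choices for $\omega$, then $d-2$ for $x$, two for $y$, and $d^{n-2}$ for the other variables.

At these points $W=qV^{m-1}$, so the denominator in (3.2) equals $(m-1)X^{m-1}V^{m-1}$. Its modulus is at least $\varepsilon^2$. Since $|x|\ge\varepsilon^{1/2}$ and $|y|$ is close to $1$, we get $|\det Dg_\varepsilon|\ge\varepsilon^{5/2}$. The entries of $Dg_\varepsilon$ are bounded, and the claim follows. □

For $\varepsilon=0$ the step (3.2) reduces to the *model step*
$$x'=(1-\eta)x,\qquad y'=(1-\eta)y+\eta/y,\qquad\eta=h/d.\tag{3.3}$$
Near $(0,\pm1)$ it multiplies $Y$ by about $1-2\eta$, and it multiplies $X$ by the larger number $(1-\eta)^2$. Therefore $q$ tends to zero. When an orbit reaches the scale at which $\varepsilon$ matters, it has already been pressed against one of the invariant lines $Y=0$. It then passes the regular zeros, which have $|q|\ge1$.

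### 3.2 *The orbits miss the regular zeros*

We make this argument precise in three steps. For small $\alpha>0$ consider starting points with
$$\alpha\le|x_0|\le1/\alpha,\qquad|\operatorname{Re}y_0|\ge\alpha,\qquad|y_0|\le1/\alpha.\tag{3.4}$$
By the symmetry $y\mapsto-y$ we may assume $\operatorname{Re}y_0>0$. We begin with the model.

LEMMA 3.2 For every $M\ge1$ there is a $C_1$ with the following property. Let $\alpha$ be small and $k_1=\lceil C_1\log(1/\alpha)\rceil$. Then every model orbit starting in (3.4), with step lengths in $[h_0,1]$, satisfies $\operatorname{Re}y_k\ge\alpha^3/4$ and $|y_k|\le4\alpha^{-3}$ for all $k$. Moreover $q_k\to0$, and
$$|x_{k_1}|\le1/2,\qquad|q_{k_1}|\le\alpha^M/2.$$

*Proof.* In the coordinate $\zeta=(y-1)/(y+1)$ the model step is
$$\zeta'=\zeta\,\frac{\zeta+b}{1+b\zeta},\qquad b=1-2\eta\in[\tfrac12,1).$$
So $|\zeta_k|$ does not increase. Since $1-|\zeta_0|^2\ge\alpha^3$, the bounds on $y_k$ follow.

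Put $Z=4|\zeta|/(1-|\zeta|)^2$. Then $|Y|\le Z$, with equality for $\zeta\ge0$. For given $|\zeta|$ the modulus $|\zeta'|$ is largest when $\zeta\geq0$. Evaluating (3.3) in that case gives
$$Z'\le Z\Bigl((1-\eta)^2-\frac{\eta^2}{1+Z}\Bigr).$$
We have $Z_0\le16\alpha^{-6}$, so $Z\le1$ after $O(\log(1/\alpha))$ steps. The quotient $Z/|x|^2\ge|q|$ is initially at most $16\alpha^{-8}$ and never increases. Once $Z\le1$, each step multiplies it by at most $1-h_0^2/(2d^2)$. Finally, $|x_k|$ decreases geometrically. □

Next we show that the true orbit follows the model, unless the model comes close to the curve $V=0$.

LEMMA 3.3 For every $M\ge1$ there is a $c_0>0$ such that the following holds for small $\varepsilon$ and $\alpha=\varepsilon^{c_0}$. There is a set $\mathcal E\subset\mathbb C^2$, whose sections $\{y=\text{const}\}$ have area at most $\alpha$, such that every orbit of (3.2) which starts in (3.4) outside $\mathcal E$ and uses an admissible sequence is defined up to time $k_1$ and satisfies
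$$0<|x_{k_1}|\le1,\qquad|q_{k_1}|\le\alpha^M,\qquad|\arg(x_{k_1}/x_0)|\le\alpha^2.$$

*Proof.* Let $r=\alpha^B$, where $B$ is chosen below. The constants $C,C_2$ in this proof are independent of $B$.

On $\mathbb C\times\{\operatorname{Re}y>0\}$ use the sum of the Euclidean distance in $x$ and the hyperbolic distance in $y$. By the Schwarz–Pick lemma, model steps do not increase this distance. For $k\le k_1$ the numbers $|x_k|$, $|y_k|$ and $\operatorname{Re}y_k$ on a model orbit lie between $\alpha^C$ and $\alpha^{-C}$. Near the orbit our distance therefore agrees with the Euclidean one up to a factor $\alpha^{-C}$.

Suppose that $|V|\ge r$ at a model iterate. For a suitable $C_2$, every point within distance $r\alpha^{C_2}$ of it has $|V|\ge r/2$. At such a point, by (3.2), the true step of length $\tilde h$ and the model step of length $h$ give images at distance at most
$$\alpha^{-C_2}|h-\tilde h|+\varepsilon(r\alpha)^{-C_2},\tag{3.5}$$
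provided that this number is at most $1$.

As *reference sequences* of length $k_1$ take all the sequences in $H$, together with the constant sequences from a grid of mesh $r\alpha^{2C_2+1}$ in $[h_0,1]$. There are at most $\alpha^{-C}/r$ of them. Let $\mathcal E$ consist of the points in (3.4) whose model orbit has $|V_k|<r$ for some reference sequence and some $k\le k_1$.

For a fixed sequence and fixed $y_0$ and $k$, we have $V_k=\gamma^2x_0^2+Y_k$, where $\gamma\ge\alpha^C$ and $Y_k$ do not depend on $x_0$. Since $|x_0|\ge\alpha$, the inequality $|V_k|<r$ defines a set of area at most $r^2\alpha^{-C}$. So the sections of $\mathcal E$ have area at most $r\alpha^{-C}$, which is at most $\alpha$ for large $B$.

After $B$ has been fixed, choose $c_0$ so small that $\varepsilon(r\alpha)^{-C_2}\le r\alpha^{C_2+1}$. Compare a true orbit with the model orbit of the nearest reference sequence. By (3.5) each step adds at most $2r\alpha^{C_2+1}$ to their distance. As $2k_1\alpha\le1$, induction shows that the distance stays below $r\alpha^{C_2}$ up to time $k_1$. If $B$ was taken large enough, the assertions follow from Lemma 3.2, because model steps preserve $\arg x$. □

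In the last step we show that an orbit with very small $q$ is trapped.

LEMMA 3.4 There is an $M$ such that the following holds for small $\alpha$ and all $\varepsilon>0$. Suppose that
$$0<|x_0|\le1,\qquad|q_0|\le\alpha^M,\qquad|\arg(x_0^{d-2})|\le\pi-2\alpha.$$
Then for arbitrary step lengths in $[h_0,1]$ all the iterates of (3.2) are defined, and $x_k\to0$.

*Proof.* Follow the orbit for as long as
$$0<|x|\le1,\qquad|q|\le\alpha^3,\qquad|\arg(x^{d-2})|\le\pi-3\alpha/2.\tag{3.6}$$
In this region
$$\tau=\frac{\varepsilon W}{mX^{m-1}V^{m-1}}=\frac{(2^m-1)\varepsilon}{m\,x^{d-2}}\,(1+O(|q|))$$
satisfies $|\arg\tau|\le\pi-\alpha$. Hence the step is defined, and $\sigma=\tau/(1+\tau)$ satisfies $|\sigma|\le1/\sin\alpha$. Using (3.2), the identity $Y'=Y-hs_2+h^2s_2^2/(4(1+Y))$ and $|Y|\le|q|$, we find
$$x'=x\Bigl(1-\frac hd+O(|q|/\alpha)\Bigr),\qquad Y'=Y\Bigl(1-\frac hm\bigl(1+(m-1)\sigma\bigr)+O(\alpha)\Bigr).\tag{3.7}$$

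Now $\sigma\to0$ as $\tau\to0$ and $\sigma\to1$ as $\tau\to\infty$. Also
$$0\le1-h\le1-h/m=(1-h/d)^2-h^2/d^2.$$
So there are constants $\vartheta<1$ and $\Lambda>1$, independent of $\alpha$ and $\varepsilon$, such that $|q'|\le\vartheta|q|$ whenever $|\tau|\notin[1/\Lambda,\Lambda]$. In the remaining steps $|q'|\le C|q|/\alpha$. Their number is at most a constant $k_*$, since $|x'|\le(1-h_0/(2d))|x|$.

With $M=k_*+4$ we obtain $|q_k|\le C\alpha^4\vartheta^k$. By (3.7) the total change of $\arg x$ is then $O(\alpha^3)$. Thus (3.6) is never violated, and $x_k\to0$. □

The three lemmas together give our first main result.

THEOREM 3.5 Let $n\ge2$ and let $d\ge4$ be even. Let $A_\varepsilon$ be the set of points from which at least one admissible sequence of Newton steps converges to a regular zero of $g_\varepsilon$. There is a $c>0$ such that for all small $\varepsilon$
$$\operatorname{sh}_R(A_\varepsilon)\le\varepsilon^c\qquad\text{for }1\le R\le\varepsilon^{-c}.$$

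*Proof.* The set $A_\varepsilon$ is open by (2.1). Take $M$ from Lemma 3.4, and then $\alpha=\varepsilon^{c_0}$ and $\mathcal E$ from Lemma 3.3. Let $1\le R\le1/\alpha$. Apart from a subset of share $O(\alpha)$, the points of $B_R$ satisfy (3.4), $(x_0,y_0)\notin\mathcal E$ and $|\arg(x_0^{d-2})|\le\pi-3\alpha$.

For such a point and any admissible sequence, the iterate at time $k_1$ satisfies the hypotheses of Lemma 3.4. Hence $x_k\to0$, and by Lemma 3.1 the point is not in $A_\varepsilon$. Take $c=c_0/2$. □

Since all sequences in $H$ are allowed, the theorem covers every adaptive rule which selects from $H$. An example is Armijo's rule with a bounded number of reductions.

### 3.3 *Systems with regular zeros only*

The orbits above are absorbed by multiple zeros. For the classical Newton method we can do without these. Let
$$\tilde g_\varepsilon(z)=\bigl(x^d-\varepsilon^d,\ \ (x^2+y^2-1)^m-\varepsilon^d,\ \ z_3^d-1,\dots,z_n^d-1\bigr).$$
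The Jacobian is triangular, and for small $\varepsilon$ all $d^n$ zeros are regular. They satisfy $(1+q)^m=1$. Thus $d^n-2d^{n-1}$ of them have $q\ne0$.

PROPOSITION 3.6 Let $h=1$ and $\varepsilon_j=\mu^j$, where $\mu=1-1/d$. For almost every $z\in\mathbb C^n$ there is a $j_0$ such that, for $j\ge j_0$, the Newton orbit of $z$ for $\tilde g_{\varepsilon_j}$ does not converge to a zero with $q\ne0$.

*Proof.* Put $\xi=x/\varepsilon$ and $e=\xi^{-d}$. A direct calculation gives
$$\xi'=F(\xi)=\xi(\mu+e/d),\qquad q'=\Theta q,$$
where
$$\Theta=\frac{1-\beta+\beta^2Y/(4(1+Y))}{(\mu+e/d)^2},\qquad\beta=\frac1m\Bigl(1+e\,\frac{1-(1+q)^{1-m}}{q}\Bigr).$$
The singularity at $q=0$ is removable. For $q=Y=0$ we have $\Theta=(1-1/m)/\mu^2<1$ if $e=0$, and $\Theta=0$ if $e=1$.

The map $F$ is the Newton map of $\xi^d-1$. Its critical points are the roots and the point $0$, which is mapped to the repelling fixed point $\infty$. Therefore the basins of the roots have full measure (see Lyubich, 1986). Linearization at $\infty$ shows that $\Psi(x)=\lim_jF^j(\mu^{-j}x)$ is a non-constant meromorphic function on $\mathbb C\setminus\{0\}$, with $F(\Psi(x/\mu))=\Psi(x)$ (see Milnor, 2006, §8). Consequently almost every starting point has the following properties: $x_0\ne0$, $\operatorname{Re}y_0\neq0$, its model orbit never meets $V=0$, and $\Psi(x_0)$ lies in the basin of a root $\omega$. Fix such a point.

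Choose $r\in(0,1)$ and $\vartheta<1$ such that $|\Theta|\le\vartheta$ for $|e|,|q|,|Y|\le r$. For $\varepsilon=\varepsilon_j$ we have $\xi_k=F^k(\mu^{-j}x_0)$. Hence there is an $i$, independent of $j$, with $|e_k|\le r$ for $k\le j-i$.

By Lemma 3.2 the model orbit has $|q|,|Y|<r$ at some fixed time. By continuity so does the true orbit if $j$ is large. From then until time $j-i$ both quantities decrease geometrically. It follows that
$$(\xi_{j-i},q_{j-i})\to(\Psi(\mu^{-i}x_0),0)\qquad\text{as }j\to\infty.$$

The $F$-orbit of $\Psi(\mu^{-i}x_0)$ avoids $0$ and $\infty$ and tends to $\omega$. Since $Y=\varepsilon^2\xi^2q$, the step depends continuously on $(\xi,q,\varepsilon)$ along this orbit. So for large $j$, a fixed number of further steps leads into a fixed neighbourhood of $(\omega,0)$ in which $F$ contracts and $|\Theta|\le1/2$. Hence $q_k\to0$. □

## 4. A lower bound for the basins

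We return to arbitrary $n\ge1$ and $d\ge2$ and to the conventions of Section 2. Let $A$ be the basin of a $K$-regular zero of $g\in\mathcal P(K)$.

In view of (2.6) it suffices to find one scale $w$ at which a sizeable part of $wA$ lies away from the cone $\{J_0=0\}$. The difficulty is that successive preimages might cling to this cone, where several inverse branches of $f_t$ come together. We shall separate these branches one at a time.

### 4.1 *Inverse branches and their trace*

Every preimage $\xi$ of $y$ under $f_t$ solves
$$D_zG(\lambda\xi,t)(\lambda\xi-y)-hG(\lambda\xi,t)=0.\tag{4.1}$$
The leading part of this system in $\xi$ is $(d-h)\lambda^dp(\xi)$. So it has exactly $\kappa$ solutions $\xi_1,\dots,\xi_\kappa$, counted with multiplicity. Let
$$\delta_1(y,t)\le\dots\le\delta_\kappa(y,t)$$
be their distances from $y$, and put $\delta_{\kappa+1}=\infty$. For $t=0$ the point $\xi=y$ is a solution. Hence $\delta_1(y,0)=0$.

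LEMMA 4.1 For $y,y'\in B_{\kappa+3}$, $|t|,|t'|\le1$ and $i\le\kappa$,
$$|\delta_i(y,t)-\delta_i(y',t')|\lesssim(|y-y'|+|t-t'|)^{1/\kappa}.$$

*Proof.* On a region of twice the size all the solutions satisfy $|\xi_i|\lesssim1$. Let $\ell$ be a linear form of norm one. The coefficients of $\prod_i(s-\ell(\xi_i))$ are polynomials in $(y,t)$, by the product formula for the $u$-resultant (Cox *et al.*, 2005, Chapter 3). By Cauchy's estimate their Lipschitz constants are $\lesssim1$.

The roots of a monic polynomial of degree $\kappa$ depend Hölder continuously on its coefficients, with exponent $1/\kappa$ and a constant which is polynomial in a bound for the roots (Ostrowski, 1966, Appendix A). So the solutions $\xi_i'$ at $(y',t')$ can be numbered such that
$$|\ell(\xi_i-\xi_i')|\lesssim(|y-y'|+|t-t'|)^{1/\kappa}.$$
For a suitable $c=c(n,\kappa)>0$, a random $\ell$ satisfies $|\ell(\xi_i-\xi_j')|\ge c|\xi_i-\xi_j'|$ for all $i,j$ with positive probability. Using such an $\ell$ proves the lemma. □

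Our main tool is the classical trace of a holomorphic form under a finite map (see Griffiths, 1976). For $\theta\in\mathbb C^n$ write $U_r=B(\theta,r)\times\{t\in\mathbb C:|t|<r\}$.

LEMMA 4.2 Let $0<2r\le s\le\rho_0\le1$. Suppose that for $(y,t)\in U_{2r}$ no solution of (4.1) satisfies $s\le|\xi-\theta|\le\rho_0$. For a bounded holomorphic function $u$ on $U_s$ and generic $(y,t)\in U_{2r}$ put
$$Tu(y,t)=\sum_{\xi\in B(\theta,\rho_0),\ f_t(\xi)=y}\frac{u(\xi,\mu t)}{\det Df_t(\xi)}.$$
Then $Tu$ extends holomorphically to $U_{2r}$, and the following hold.

(a) For $0<|t|<2r$ and measurable $E\subset B(\theta,2r)$,
$$\int_E|Tu(\cdot,t)|^2\le\kappa\int_{f_t^{-1}(E)\cap B(\theta,\rho_0)}|u(\cdot,\mu t)|^2.$$

(b) $\sup_{U_r}|Tu|\le\sqrt\kappa\,r^{-n}\sup_{U_s}|u|$.

(c) $Tu(y,0)=u(y,0)$. If $u$ is divisible by $t^i$, then $(T-\mu^i)u$ is divisible by $t^{i+1}$.

*Proof.* Let $\Gamma\subset\mathbb C^{2n+1}$ be the closure of the graph $\{(\xi,f_t(\xi),t)\}$. It is an irreducible algebraic cone of dimension $n+1$. By (4.1) its projection to the $(y,t)$-space is proper, with at most $\kappa$ points in each fibre. Outside a proper algebraic cone $\Delta$ this projection is an unbranched covering on which $J(\lambda\xi,t)\neq0$. Being a cone, $\Delta$ contains no hyperplane $\{t=\text{const}\ne0\}$.

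By hypothesis the sheets inside $B(\theta,\rho_0)$ form a subcovering over $U_{2r}\setminus\Delta$. So $Tu$ is holomorphic there. The Cauchy–Schwarz inequality and a change of variables give (a), since the real Jacobian of $f_t$ is $|\det Df_t|^2$. In particular $Tu\in L^2(U_{2r})$. Square integrable holomorphic functions extend across proper analytic subsets (Demailly, 2012, Chapter VIII, §7), so $Tu$ extends. The mean value inequality on $B(y,r)$ and (a) give (b).

To prove (c), take a generic $y_0$. Then $J_0(y_0)\ne0$, and near $(y_0,0)$ the set $\Delta$ is contained in $\{t=0\}$. After the substitution $t=\tau^{\kappa!}$ the sheets become single-valued bounded holomorphic maps $\xi_i(y,\tau)$. They extend to $\tau=0$, and
$$Tu(y,0)=\sum_iu(\xi_i(y,0),0)\,\det D_y\xi_i(y,0).$$
If $\xi_i(\cdot,0)$ takes its values in $\{J_0=0\}$, then its Jacobian vanishes. Otherwise $\xi_i(y,0)=y$, because $f_0$ is the identity. By the inverse function theorem exactly one sheet is of the second kind. This gives $Tu(y,0)=u(y,0)$. The last assertion follows from $T(t^iu)=\mu^it^iTu$. □

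We also need a sublevel set estimate. The argument by divided differences is a standard one (compare Carbery *et al.*, 1999).

LEMMA 4.3 Let $Q$ be a homogeneous polynomial of degree $\nu\ge1$, and let $v$ be a unit vector with $Q(v)\ne0$. Let $\rho\le1$, and let $\varphi$ be holomorphic on $B(\theta,\rho)$ with $|\varphi-Q|\le\frac14|Q(v)|(\rho/4)^\nu$. Then
$$\operatorname{vol}\{y\in B(\theta,\rho/4):|\varphi(y)|\le\tau\}\le C(n,\nu)\,(\tau/|Q(v)|)^{2/\nu}.$$

*Proof.* Consider a line $y'+\zeta v$ with $y'-\theta\perp v$ and $|y'-\theta|<\rho/4$. Take $\nu+1$ points on it with $|\zeta_i|<\rho/4$. The divided difference of $Q$ at these points is $Q(v)$. That of $\varphi-Q$ has modulus at most $|Q(v)|/2$, by Cauchy's formula on $|\zeta|=\rho/2$.

If $|\varphi|\le\tau$ at these points and their mutual distances are at least $s$, it follows that $|Q(v)|/2\le(\nu+1)\tau s^{-\nu}$. Hence the sublevel set on the line is covered by $\nu$ discs of radius $O((\tau/|Q(v)|)^{1/\nu})$. Now integrate over $y'$. □

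### 4.2 *Separation of the branches*

For $0\le l\le\kappa$ we introduce the conditions
$$\mathrm R(w,L):\qquad\operatorname{vol}\{y\in wA\cap B_{\kappa+2}:|J_0(y)|\ge w^{1/4}\}\ge w^L,$$
$$\mathrm S_l(w,L,\eta):\qquad\operatorname{vol}\{y\in wA\cap B_{\kappa+1-l}:\delta_{l+1}(y,w)\ge w^\eta\}\ge w^L.$$
The first is our goal. The second says that, on a sizeable part of the basin, at most $l$ solutions of (4.1) are close to $y$. In the next proposition it is essential that $L'$ does not depend on $\eta'$.

PROPOSITION 4.4 For every integer $L\ge1$ there is an integer $L'>L$ with the following property. For every $\eta'\in(0,1)$ there is an $\eta\in(0,1)$ such that, for $1\le l\le\kappa$ and small $w$, the condition $\mathrm S_l(w,L,\eta)$ implies
$$\mathrm R(w',L')\quad\text{or}\quad\mathrm S_{l-1}(w',L',\eta')\qquad\text{for some }w'\in[w^{L'},w].$$
The exponents $L'$ and $\eta$ are independent of $g$ and $K$.

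*Proof.* Fix an integer $j\geq1$ with $\sqrt\kappa\,\mu^{j/4}\le\mu$, and put
$$\nu=jn(d-1),\qquad D=\nu(L+2n+2)+1,\qquad L'=2D+2.$$
Define $\rho_0=w^{2\eta}$, $\rho_{i+1}=\rho_i^{2\kappa}$ and $\rho=\rho_D$. We choose $\eta$ so small that
$$\rho^2\ge w^{\eta'},\qquad\rho^{(n+2)D}\ge w^{1/4}.\tag{4.2}$$

Let $w_k=\mu^kw$, and let $k_0$ be minimal with $\mu^{k_0}\le w^D$. We only use indices $k\le k_0+D$, and for these $w_k\ge w^{L'}$. Suppose that the conclusion fails. Then the sets
$$Z_k=\{y\in w_kA\cap B_{\kappa+2-l}:\ |J_0(y)|\ge w_k^{1/4}\ \text{ or }\ \delta_l(y,w_k)\ge w_k^{\eta'}\}$$
have volume at most $2w_k^{L'}$.

*Step 1: localization.* Remove $Z_0$ from the set in $\mathrm S_l(w,L,\eta)$, and cut the rest into $O(w^{-2n})$ pieces of diameter at most $w$. One piece $E_0$ has
$$\operatorname{vol}(E_0)\ge w^{L+2n+1}.\tag{4.3}$$
Fix $\theta\in E_0$. Then $\delta_l(\theta,w)<w^{\eta'}$ and $\delta_{l+1}(\theta,w)\ge w^\eta$.

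Let $i<D$ and $(y,t)\in U_{2\rho_{i+1}}$. By Lemma 4.1 the numbers $\delta_1,\dots,\delta_\kappa$ at $(y,t)$ differ from their values at $(\theta,w)$ by $\lesssim\rho_i^2$. Hence the $l$ solutions of (4.1) nearest to $y$ lie in $B(\theta,\rho_i)$, and the others lie outside the closure of $B(\theta,\rho_0)$. So Lemma 4.2 applies with $r=\rho_{i+1}$ and $s=\rho_i$. The operator $T$ is given by the same formula for every $i$.

Define
$$E_{k+1}=\bigl(f_{w_k}^{-1}(E_k)\cap B(\theta,\rho_0)\bigr)\setminus Z_{k+1}.$$
By (2.4), $E_k\subset w_kA$. Since $E_k$ avoids $Z_k$, induction shows that each preimage used here lies within $w_k^{\eta'}$ of its image. Indeed, the accumulated distance from $\theta$ is $\lesssim w^{\eta'}\le\rho^2$, so all these preimages stay in $B(\theta,\rho/4)$.

*Step 2: an almost invariant function.* Let $u_0=J_0^j$, and let $u_i=T^iu_0$ on $U_{\rho_i}$ for $i\le D$. Put
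$$\varphi=\prod_{i=1}^{D-1}\frac{T-\mu^i}{1-\mu^i}\,u_0,\qquad\psi=(T-1)\varphi.$$
By Lemma 4.2(c), $\varphi(y,0)=u_0(y)$. Applying the commuting factors in the order $T-1,T-\mu,\dots,T-\mu^{D-1}$ shows that $\psi$ is divisible by $t^D$. By Lemma 4.2(b) all these functions are $\lesssim\rho^{-nD}$ on $U_\rho$. The Schwarz lemma and (4.2) now give, on $U_\rho$,
$$|u_i|,|\varphi|\le w^{-1/4},\qquad|\varphi-u_0|\le w^{-1/4}|t|,\qquad|\psi|\le w^{-1/4}|t|^D.\tag{4.4}$$

*Step 3: this function is very small on $E_0$.* Write $\|u\|_k$ for the norm of $u(\cdot,w_k)$ in $L^2(E_k)$. Let $u$ be one of $u_0,\dots,u_{D-1},\varphi$. Lemma 4.2(a), the first bound in (4.4) and the volume bound for $Z_{k+1}$ yield
$$\|Tu\|_k\le\sqrt\kappa\,\|u\|_{k+1}+w_k^D\qquad(k<k_0+D).\tag{4.5}$$
As $E_k$ avoids $Z_k$, we have $\|u_0\|_k\le w_k^{j/4}$. Repeated use of (4.5) gives $\|u_i\|_{k_0}\lesssim w_{k_0}^{j/4}$ for $i<D$. Therefore $\|\varphi\|_{k_0}\lesssim\mu^{k_0j/4}$.

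From $\varphi=T\varphi-\psi$ we also obtain
$$\|\varphi\|_k\le\sqrt\kappa\,\|\varphi\|_{k+1}+2w^{-1/4}w_k^D.$$
We iterate this from $k=0$ to $k_0-1$ and use $\sqrt\kappa\,\mu^D\le\sqrt\kappa\,\mu^{j/4}\le\mu$. The result is
$$\|\varphi\|_0\lesssim\mu^{k_0}+w^{D-1/4}\sum_{k\ge0}\mu^k.$$
Hence $\|\varphi\|_0\le w^{D-1}$.

*Step 4: the contradiction.* By (2.2), (4.2) and (4.4), Lemma 4.3 applies to $\varphi(\cdot,w)$ and $Q=J_0^j$. Take $\tau=w^{(D-1)/2}$. Chebyshev's inequality gives
$$\operatorname{vol}(E_0)\lesssim\tau^{2/\nu}+\tau^{-2}\|\varphi\|_0^2\lesssim w^{L+2n+2}.$$
For small $w$ this contradicts (4.3). □

We can now prove our second main result.

THEOREM 4.5 For $n\ge1$, $d\ge2$ and $h\in(0,1]$ there is a constant $C=C(n,d,h)$ with the following property. If $g\in\mathcal P(K)$ and $A$ is the basin under $N_h$ of a $K$-regular zero $a$, then
$$\operatorname{sh}_R(A)\ge K^{-C}\qquad\text{for all }R\ge|a|+1.$$

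*Proof.* Put $L_\kappa=2n+1$, and let $L_{l-1}$ be the exponent $L'$ which Proposition 4.4 assigns to $L_l$. Then put $\eta_0=1/(2\kappa)$, and let $\eta_l$ be the exponent $\eta$ which it assigns to $L_l$ and $\eta'=\eta_{l-1}$. Let $w$ be a fixed negative power of $K$ which is small enough for all these choices and for Lemma 2.3.

By (2.1), $A$ contains a ball about $a$ of radius $\gtrsim1$. So we may also assume that $\mathrm S_\kappa(w,L_\kappa,\eta_\kappa)$ holds. On the other hand, $\mathrm S_0(w',L_0,\eta_0)$ is false for every $w'\le w$, because $\delta_1(y,w')\lesssim(w')^{1/\kappa}$ by Lemma 4.1. After at most $\kappa$ applications of Proposition 4.4 we therefore obtain $\mathrm R(w',L_0)$ for some $w'$ with $w^{L_0^\kappa}\le w'\le w$.

Now (2.6) gives $\operatorname{sh}_{R_k}(A)\gtrsim1$ for all the radii $R_k=(\kappa+3)\lambda^k/w'$. As $\lambda\le2$, the estimate follows for every $R\ge R_0$. For $|a|+1\le R\le R_0$ it follows from the ball about $a$, since $R_0\lesssim1$. □

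## 5. Comparison of starting strategies

In this section $n\ge2$ and $d\ge4$ is even. Fix $K_0=K_0(n,d)$ such that the translates $g_\varepsilon(\cdot-b)$ and $\tilde g_\varepsilon(\cdot-b)$, with $b\in B_1$ and $\varepsilon\le1$, belong to $\mathcal P(K_0)$. All these systems have the same leading part. We first consider starting points which are prescribed in advance.

THEOREM 5.1 Let $n\ge2$, let $d\ge4$ be even, let $K\ge K_0$, and let $H\subset(0,1]$ be non-empty.

(a) The following are equivalent.

(i) There is a finite set $S\subset\mathbb C^n$ such that every regular zero of every $g\in\mathcal P(K)$ attracts a point of $S$ under $N_h$ for some $h\in H$.

(ii) $\inf H=0$.

(b) If $H$ is finite, then for every finite $S$ there is a $g\in\mathcal P(K_0)$ with $d^n-2d^{n-1}$ regular zeros, none of which is the limit of a Newton orbit starting in $S$ with any sequence of step lengths from $H$.

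(c) For every Borel probability measure on $\mathbb C^n$ and every $\gamma>0$ there is a $g\in\mathcal P(K_0)$ with $d^n$ regular zeros such that, for the classical Newton method, the basins of $d^n-2d^{n-1}$ of them have total measure less than $\gamma$.

*Proof.* Let $S\subset B_R$ be finite. By Theorem 3.5, for small $\varepsilon$ the set of $b\in B_1$ for which $S-b$ meets $A_\varepsilon$ has volume at most $|S|\,\varepsilon^c\operatorname{vol}(B_{R+1})$. So for small $\varepsilon$ some $b\in B_1$ lies outside this set. The system $g_\varepsilon(\cdot-b)$ proves (b). If $\inf H>0$, the same argument with $h_0=\inf H$ and the constant admissible sequences shows that (i) fails.

For (c), let $\mathcal Z$ be a Borel null set containing the exceptional points of Proposition 3.6. By Fubini's theorem there is a $b\in B_1$ such that the given measure vanishes on $\mathcal Z+b$. By dominated convergence, $\tilde g_{\varepsilon_j}(\cdot-b)$ has the required property for large $j$.

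It remains to show that (ii) implies (i). We lift segments, as in the global Newton method of Hirsch & Smale (1979). For a regular zero $a$ let $W(g,a)$ be the set of points $z$ which lie in the same component as $a$ of
$$\{z':\det Dg(z')\ne0,\ g(z')\in[0,1]\,g(z)\}.$$
Such a point is joined to $a$ by a lift of the segment $[0,1]\,g(z)$. This lift is a trajectory of $\dot z=-Dg(z)^{-1}g(z)$, and it enters a ball as in (2.1) in finite time. Since $N_h$ is Euler's method for this equation, $z$ lies in the basin of $a$ for all sufficiently small $h$.

The map $g$ is proper, and its critical values lie in a complex hypersurface. Hence for almost every $v\in B_1$ the segment $(0,1]\,v$ contains no critical value, and $[0,1]\,v$ has a lift starting at $a$. Thus $g(W(g,a))$ contains almost all of $B_1$. Now $g^{-1}(B_1)$ lies in a ball $B_R$, where both $R$ and a bound for $|\det Dg|$ on $B_R$ depend only on $n,d,K$. It follows that
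$$\operatorname{sh}_R(W(g,a))\ge\gamma_0(n,d,K)>0,$$
whatever the condition of $a$.

By Hardt's triviality theorem (Bochnak *et al.*, 1998, §9.3), the sets $W(g,a)$ form a semi-algebraic family. Such a family has finite Vapnik–Chervonenkis dimension (van den Dries, 1998, Chapter 5). The uniform law of large numbers of Vapnik & Chervonenkis (1971) therefore provides a finite set $S\subset B_R$ which meets every member of share at least $\gamma_0$. This proves (i). □

Finally, we consider uniformly distributed starting points.

COROLLARY 5.2 Let $n\ge2$, let $d\ge4$ be even and let $h\in(0,1]$. There are constants $c,C>0$ such that the following holds for all large $K$. The basin $A$ of every $K$-regular zero $a$ of every $g\in\mathcal P(K)$ satisfies $\operatorname{sh}_R(A)\ge K^{-C}$ for $R\ge|a|+1$. For some such $g$ and $a$,
$$\operatorname{sh}_R(A)\le K^{-c}\qquad\text{for all }R\ge1.$$

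*Proof.* The lower bound is Theorem 4.5. For the upper bound take $g_\varepsilon$ with $\varepsilon=K^{-1/3}$ and any of its regular zeros. This zero is $K$-regular by Lemma 3.1. Let $c_1$ be the exponent of Theorem 3.5 for $h_0=h$ and $H=\{h\}$. That theorem covers the radii $R\le\varepsilon^{-c_1}$.

For larger radii we apply Lemma 2.3 in the class $\mathcal P(K_0)$, with $w=(\kappa+4)\varepsilon^{c_1}$. Both terms on the right of (2.7) are bounded by a constant times a positive power of $\varepsilon$. Hence so are the shares at the radii $(\kappa+3)\lambda^k/w$. Since $\lambda\le2$, the same is true at the radii in between. □

REMARKS 5.3

(a) Suppose that all the zeros of $g\in\mathcal P(K)$ are $K$-regular and lie in $B_{R-1}$. By Theorem 4.5, $\lceil K^C\log(d^n/\gamma)\rceil$ independent uniform starting points in $B_R$ find all of them with probability at least $1-\gamma$. This holds for all $n\ge1$ and $d\ge2$. The same number suffices for $g(z/\varepsilon)$ whenever $0<\varepsilon\le1$. So for complex starting points the small size of a cluster does no harm, in contrast to Example 2.2. By Corollary 5.2 its shape can do harm.

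(b) The negative results concern starting points chosen independently of the system. They do not cover methods which place new test points according to earlier results, as subdivision algorithms do.

(c) Our exponents $c$ and $C$ are far apart. We also do not know whether finite universal sets exist for a fixed step length when $n\ge2$ and $d$ is odd or equal to $2$.
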